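\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Op}{O_{\mathrm{pr}}}
\newcommand{\op}{o_{\mathrm{pr}}}

\title{\large\bf Model robust hybrid likelihood by factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
D\ae hlen and Hjort showed that the maximum hybrid likelihood estimator is consistent and asymptotically normal even when the parametric model is wrong. We give a short and elementary proof of their theorem, with no added conditions and for every balance parameter in $[0,1]$. A change of weights splits the empirical likelihood exactly into two factors. The first is a product of independent terms. The second is the empirical likelihood of a bounded estimating function whose mean is zero at all nearby parameter values, and it is too flat to affect the estimator to first order. The proof needs no joint limit theory for the estimator and the Lagrange multiplier, and it avoids Brouwer's theorem, empirical process theory and block matrix inversion. It also covers root-$n$ consistent plug-in estimators.

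\medskip
\noindent{\it Key words and phrases:} empirical likelihood, hybrid likelihood, M-estimation, misspecification.
\end{quotation}

\section{Introduction and summary}

A parametric model is seldom exactly right, and a likelihood fit may then do poorly on the very quantities that the analysis is about. One remedy is to let a nonparametric likelihood for these quantities take part in the fit. Since the remedy is meant for wrong models, its large-sample theory has to hold for wrong models too.

The hybrid likelihood of \citet{HMV} is a method of this kind. It is the function
\begin{equation}\label{eq:HL}
\mathrm{HL}_n(\theta)=L_n(\theta)^{1-a}\,\mathrm{EL}_n[\mu(\theta)]^a,
\end{equation}
in which $L_n$ is the parametric likelihood, $\mathrm{EL}_n$ is the empirical likelihood \citep{Owen} of a control parameter $\mu$, and $a$ balances the two. \citet{HMV} treated models that are correct or locally misspecified. \citet[Thm.~1]{DH} removed this restriction: the maximizer of \eqref{eq:HL}, called the MHL estimator, is asymptotically linear around a least false value, with a sandwich variance. For $a=0$ this is the setting of \citet{White}. For $a=1$ it is misspecified empirical likelihood, on which see \citet{Imbens}, \citet{CHS}, \citet{Schennach} and \citet{BK}.

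The difficulty is that $\log\mathrm{EL}_n$ involves a data-dependent Lagrange multiplier, which does not tend to zero under misspecification. The usual response, summarized by \citet[Sec.~3.1]{Lee}, is to regard the estimator and the multiplier together as the root of one system of estimating equations. \citet{DH} proceed in this way. They obtain consistency of the pair from the proof of Theorem~5.42 in \citet{vdV}, which rests on Brouwer's fixed point theorem. They expand the pair by Theorem~5.21 of that book, which rests on Donsker theory. Finally they remove the multiplier by inverting a block matrix.

Here the multiplier is dealt with before any limit is taken. Section~\ref{sec:EL} gives a finite-sample identity which turns a false moment condition into a true one. In Section~\ref{sec:HL} it yields
\[
\log\mathrm{HL}_n(\theta)=\text{a sum of i.i.d.\ terms}+a\,r_n(\theta),
\]
where $r_n(\theta)$ is the empirical log-likelihood ratio of a hypothesis that is true whatever the value of $\theta$. One expects such a statistic to say little about $\theta$, and indeed its gradient is $\Op(1)$, while that of the sum is of order $\sqrt n$. Only a crude bound on the sample multiplier is needed to see this. Consistency, rate and linear expansion then come from a single maximization over a ball. The supplementary material at the end contains the complete proofs. Besides calculus, including the implicit function theorem, they use Chebyshev's inequality, the law of large numbers and the central limit theorem.

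Several ingredients are borrowed. \citet[eq.~(2.6)]{DH} derive an approximate version of the decomposition above for fixed $\theta$. They use it to motivate their theorem, though not to prove it. Our transformation has the form of the change of numeraire to a growth optimal portfolio \citep{Long}. The multiplier is bounded as in \citet{NS}, a critical point is located inside a shrinking ball as in \citet{QL}, and the sum is linearized by a mean and variance calculation in the manner of \citet{HP}. What we have not seen elsewhere is the exact factorization at the population multiplier together with the bound on $\nabla r_n$.

\section{Empirical likelihood}\label{sec:EL}

For vectors $x_1,\ldots,x_n\in\R^q$, let
\[
R(x_1,\ldots,x_n)=\max\Big\{\prod_{i=1}^n nw_i\colon w_i\ge0,\ \sum_{i=1}^n w_i=1,\ \sum_{i=1}^n w_ix_i=0\Big\},
\]
with the value zero if no weights are feasible. Given i.i.d.\ observations $Y_1,\ldots,Y_n$ from $F$ and an estimating function $m$, the empirical likelihood is $\mathrm{EL}_n(\mu)=R[m(Y_1,\mu),\ldots,m(Y_n,\mu)]$. The normalizing factor $n^n$ has no effect on maximizers or critical points.

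\begin{lemma}\label{lem:factor}
Suppose that $1+\lambda^Tx_i>0$ for all $i$, and put $z_i=x_i/(1+\lambda^Tx_i)$. Then
\begin{equation}\label{eq:factor}
R(x_1,\ldots,x_n)=R(z_1,\ldots,z_n)\prod_{i=1}^n(1+\lambda^Tx_i)^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Put $v_i=w_i(1+\lambda^Tx_i)$. Then $\sum v_iz_i=\sum w_ix_i$ and $\sum v_i=\sum w_i+\lambda^T\sum w_ix_i$. So the $w_i$ are feasible for the $x_i$ exactly when the $v_i$ are feasible for the $z_i$, and the products $\prod nw_i$ and $\prod nv_i$ differ by the stated factor.
\end{proof}

If $\sum z_i=0$, equal weights are feasible, and $R(z_1,\ldots,z_n)=1$ by the inequality of arithmetic and geometric means. Thus the lemma contains the familiar Lagrange formula: when all $1+t^Tx_i$ are positive,
\begin{equation}\label{eq:dual}
\sum_{i=1}^n\frac{x_i}{1+t^Tx_i}=0
\quad\text{implies}\quad
\log R(x_1,\ldots,x_n)=-\sum_{i=1}^n\log(1+t^Tx_i).
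\end{equation}
In \eqref{eq:dual} the transformed vectors have sample mean zero. We may just as well choose $\lambda$ in \eqref{eq:factor} so that they have \emph{population} mean zero, and this is what we do next.

\section{Hybrid likelihood}\label{sec:HL}

Let $f_\theta$ be a parametric model with score function $u$, where $\theta$ ranges over an open set $\Theta\subseteq\R^p$. Write $M(y,\theta)=m[y,\mu(\theta)]\in\R^q$ and $h_n=\log\mathrm{HL}_n$. A dot denotes the Jacobian matrix in $\theta$, $\nabla$ the gradient in $\theta$, and $|\cdot|$ the Euclidean norm. Expectations refer to $Y\sim F$, and $F$ need not belong to the model.

\subsection{The factorized function and its maximizer}

As in \citet{DH}, let $\lambda(\theta)$ be the solution, assumed unique, of
\[
\E\frac{M(Y,\theta)}{1+\lambda^TM(Y,\theta)}=0,\qquad 1+\lambda^TM(Y,\theta)>0\ \text{almost surely}.
\]
Define
\begin{align*}
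Z(y,\theta)&=M(y,\theta)/[1+\lambda(\theta)^TM(y,\theta)],\\
\psi(y,\theta)&=(1-a)\log f_\theta(y)-a\log[1+\lambda(\theta)^TM(y,\theta)].
\end{align*}
By construction $\E Z(Y,\theta)=0$ for every $\theta$. Lemma~\ref{lem:factor} with $\lambda=\lambda(\theta)$ gives the exact identity
\begin{equation}\label{eq:split}
h_n(\theta)=\sum_{i=1}^n\psi(Y_i,\theta)+a\,r_n(\theta),
\qquad r_n(\theta)=\log R[Z(Y_1,\theta),\ldots,Z(Y_n,\theta)].
\end{equation}

Let $\theta_0\in\Theta$ maximize $\Psi(\theta)=\E\psi(Y,\theta)$, the maximum being finite, and put $\lambda_0=\lambda(\theta_0)$. The following conditions are to hold on a neighbourhood $\mathcal N$ of $(\theta_0,\lambda_0)$.
\begin{itemize}
\item[(C1)] The functions $M$ and $\log f_\theta$ are differentiable in $\theta$. For some $H\ge1$ with $\E H(Y)^2<\infty$ we have $|\dot M|^2\le H(y)$ and $|u|\le H(y)$, and both $\dot M$ and $u$ are Lipschitz in $\theta$ with constant $H(y)$.
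\item[(C2)] There is an $L>0$ with $\Pr[1+\lambda^TM(Y,\theta)>L]=1$ for all $(\theta,\lambda)\in\mathcal N$.
\item[(C3)] The map
\[
\Gamma(\theta,\lambda)=\E\begin{pmatrix}(1-a)u-a\dot M^T\lambda/(1+\lambda^TM)\\ M/(1+\lambda^TM)\end{pmatrix}
\]
is continuously differentiable, and its derivative $\Gamma'(\theta_0,\lambda_0)$ is non-singular.
\end{itemize}

\begin{theorem}[\citealp{DH}]\label{thm:main}
Fix $a\in[0,1]$ and assume (C1)--(C3). If the MHL estimator $\hat\theta$ is the only critical point of $h_n$ in $\Theta$, then
\begin{equation}\label{eq:main}
\hat\theta=\theta_0+n^{-1}J^{-1}\sum_{i=1}^n\nabla\psi(Y_i,\theta_0)+\op(n^{-1/2}),
\end{equation}
where $-J$ is the Hessian matrix of $\Psi$ at $\theta_0$. Consequently $\hat\theta$ is consistent for $\theta_0$, and $\sqrt n(\hat\theta-\theta_0)$ tends in distribution to $\mathrm N(0,J^{-1}KJ^{-1})$, where $K=\mathrm{Var}\,\nabla\psi(Y,\theta_0)$.
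\end{theorem}

\begin{remark}
This is the original theorem at full strength. Conditions (C2) and (C3) and the uniqueness of the critical point are hypotheses there as well. In place of (C1), \citet{DH} take $\mu$ to be twice continuously differentiable and assume envelopes $p_0,p_1$ with finite fourth moments for $m$ and its first partial derivatives. They also assume square integrable envelopes $p_2,q_1,q_2$ for the second partial derivatives of $m$, for $u$ and for the partial derivatives of $u$. By the chain rule and the mean value theorem, (C1) then holds near $\theta_0$, with $H$ a constant multiple of $1+p_1^2+p_2+q_1+q_2$. Our $J$ and $K$ are their $J_a^*$ and $K_a^*$; the gradient sign missing from their formula for $K_a^*$ is a misprint.
\end{remark}

\begin{remark}
The proof has three steps. First, (C2) makes $Z$ bounded, and differentiating the identity $\E Z=0$ gives $\E\dot Z=0$. Secondly, $\nabla r_n$ is essentially the product of a multiplier of order $n^{-1/2}$ and the centred sum $\sum\dot Z(Y_i,\theta)$, so it is $\Op(1)$. Thirdly, by \eqref{eq:split}, $\nabla h_n$ is then close to a linear function near $\theta_0$, and its zero can be read off.
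\end{remark}

\subsection{Plug-in estimators}

Suppose now that $M(y,\theta,P)=m[y,\mu(\theta,P),P]$ contains a further finite-dimensional parameter $P$, to be replaced by an estimator $\hat P$ of some $P_0$. All the functions above then depend on $P$. Let $\theta(P)$ be the maximizer and only critical point of $\Psi(\cdot,P)$, and put $\theta_0=\theta(P_0)$. We ask that (C1) and (C2) hold with $(\theta,P)$ in the role of $\theta$. In (C3), where $\dot M$ remains the derivative in $\theta$, we ask that $\Gamma$ be continuously differentiable in $(\theta,\lambda,P)$, and that its derivative in $(\theta,\lambda)$ be non-singular at $(\theta_0,\lambda_0,P_0)$.

\begin{theorem}\label{thm:plug}
Assume these conditions and $\hat P=P_0+\Op(n^{-1/2})$. For $P=P_0$ and for $P=\hat P$, let $\hat\theta(P)$ be the only critical point of $h_n(\cdot,P)$. Then
\[
\hat\theta(\hat P)=\hat\theta(P_0)+\theta'(P_0)(\hat P-P_0)+\op(n^{-1/2}).
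\]
\end{theorem}

\begin{remark}
This is the expansion in Theorem~2 of \citet{DH}. There $\hat P$ approximately solves an estimating equation, which is appended to the system. Here $\hat P$ may be of any form, and its rate is taken as a hypothesis instead.
\end{remark}

\section{Concluding remarks}

Identity \eqref{eq:split} explains why the influence function in \eqref{eq:main} is that of an M-estimator for which the function $\lambda(\theta)$ is known. The whole effect of estimating the multiplier sits in $r_n$, and $r_n$ varies by only $\Op(n^{-1/2})$ over a root-$n$ neighbourhood of $\theta_0$. As $a$ merely multiplies this term, the endpoints $a=0$ and $a=1$ need no separate treatment.

Two restrictions of the original theorem remain. The first is (C2), whose role in our proof is to bound $Z$; see \citet{Schennach} for what can go wrong without a condition of this kind. The second is the uniqueness of the critical point, which is used once, at the very end. Without it, the proof still produces local maximizers of $h_n$ with the stated expansion, but a global assumption is needed to identify them with the MHL estimator.

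\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\centerline{\large\bf Supplementary material}
\medskip

\noindent
We first translate (C1)--(C3) into statements about $Z$ and $\psi$. This is calculus, and does not involve the sample. Below, $C$ is a constant that may change from line to line. A function of $(y,\theta)$ is called \emph{regular} if, on some ball around $\theta_0$ and for almost all $y$, it is bounded by $CH(y)$ and Lipschitz in $\theta$ with constant $CH(y)$.

\begin{lemma}\label{lem:pop}
Under (C1)--(C3), the following hold near $\theta_0$.
\begin{itemize}
\item[(i)] $|Z|\le b$ for a constant $b$, and $S=\E Z(Y,\theta_0)Z(Y,\theta_0)^T$ is positive definite.
\item[(ii)] $Z$, $ZZ^T$, $\dot Z$ and $\nabla\psi$ are regular, with $\E\dot Z=0$ and $\E\nabla\psi=\nabla\Psi$.
\item[(iii)] $\nabla\Psi$ is continuously differentiable, and $J$ is positive definite.
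\end{itemize}
\end{lemma}

\begin{proof}
(i) Apply (C2) on a countable dense subset of $\mathcal N$. By continuity, $1+\lambda^TM\ge L$ on all of $\mathcal N$, for $y$ outside a single null set. Replacing $\lambda$ by $\lambda-\rho M/|M|$ when $M\ne0$, for a small fixed $\rho>0$, we get
\[
1+\lambda^TM\ge L+\rho|M|\qquad\text{for $(\theta,\lambda)$ near $(\theta_0,\lambda_0)$.}
\]
By dominated convergence, the lower block of $\Gamma$ therefore has derivative $-S$ in $\lambda$ at $(\theta_0,\lambda_0)$. If $v^TSv=0$, then $v^TM(Y,\theta_0)=0$ almost surely. In that case $\lambda_0+v$ also solves the equation defining $\lambda_0$, so $v=0$. Hence $S$ is positive definite, and $\lambda(\theta)$ is continuously differentiable near $\theta_0$ by the implicit function theorem. The display now gives $|Z|\le b=1/\rho$.

(ii) Put $\omega=1/[1+\lambda(\theta)^TM]\le1/L$ and $A=\omega(I-Z\lambda^T)\dot M$. Differentiation gives
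\begin{equation}\label{eq:der}
\dot Z=A-ZZ^T\dot\lambda,\qquad
\nabla\psi=(1-a)u-a\omega\dot M^T\lambda-a\dot\lambda^TZ,
\end{equation}
and $\nabla\omega=-\omega(\omega\dot M^T\lambda+\dot\lambda^TZ)$. So $\omega$, $Z$ and $\lambda$ are bounded and have derivatives bounded by $C\sqrt H$. Since $\dot M$ is bounded by $\sqrt H$ and is $H$-Lipschitz, the functions $Z$, $ZZ^T$, $A$ and $\omega\dot M^T\lambda$ are regular. The derivatives \eqref{eq:der} are bounded by $CH$, so we may differentiate $\E Z=0$ and $\E\psi=\Psi$ under the expectation, obtaining $\E\dot Z=0$ and $\E\nabla\psi=\nabla\Psi$. The first of these says that $\dot\lambda=(\E ZZ^T)^{-1}\E A$, which is Lipschitz near $\theta_0$. Thus every term in \eqref{eq:der} is regular.

(iii) By \eqref{eq:der} and $\E Z=0$, the two blocks of $\Gamma[\theta,\lambda(\theta)]$ are $\nabla\Psi(\theta)$ and $0$. So $\nabla\Psi$ is continuously differentiable, and
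\[
\Gamma'(\theta_0,\lambda_0)\begin{pmatrix}I\\ \dot\lambda(\theta_0)\end{pmatrix}=\begin{pmatrix}-J\\0\end{pmatrix}.
\]
The left side has rank $p$ by (C3), so $J$ is non-singular. It is also positive semidefinite, since $\theta_0$ maximizes $\Psi$.
\end{proof}

\section{The remaining empirical likelihood}

For a fixed $c>0$, let $B_n$ be the closed ball with centre $\theta_0$ and radius $c/\sqrt n$. We write $Z_i=Z(Y_i,\theta)$, and a bar denotes an average over the sample.

\begin{lemma}\label{lem:flat}
With probability tending to one, $r_n$ is finite and continuously differentiable on a neighbourhood of $B_n$. Moreover, $\sup_{B_n}|\nabla r_n|=\Op(1)$.
\end{lemma}

\begin{proof}
All orders below are uniform in $\theta\in B_n$. The average of a regular function differs from its value at $\theta_0$ by at most $C\bar Hc/\sqrt n$. So Lemma~\ref{lem:pop} and the central limit theorem at $\theta_0$ show that
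\begin{equation}\label{eq:avg}
\bar Z,\qquad \overline{\dot Z},\qquad \overline{ZZ^T}-S\qquad\text{are all }\Op(n^{-1/2}).
\end{equation}
In particular there is a $\sigma>0$ such that, with probability tending to one, all eigenvalues of $\overline{ZZ^T}$ exceed $\sigma$ throughout $B_n$.

Let $t$ maximize $\sum\log(1+t^TZ_i)$ over $|t|\le1/(2b)$. Comparing with $t=0$, and using $\log(1+x)\le x-x^2/4$ for $|x|\le1/2$, we find
\[
0\le n^{-1}\sum_{i=1}^n\log(1+t^TZ_i)\le|t|\,|\bar Z|-\sigma|t|^2/4 .
\]
Hence $|t|\le4|\bar Z|/\sigma=\Op(n^{-1/2})$. With probability tending to one, the maximum is therefore interior for all $\theta\in B_n$, and $t$ solves $\sum Z_i/(1+t^TZ_i)=0$.

The derivative of this sum in $t$ is $-\sum Z_iZ_i^T/(1+t^TZ_i)^2$, which is negative definite. Around each point of $B_n$, the root thus extends to a continuously differentiable function of $\theta$, and $r_n=-\sum\log(1+t^TZ_i)$ there by \eqref{eq:dual}. When we differentiate, the term containing the derivative of $t$ vanishes because $t$ is a root. This leaves
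\[
\nabla r_n=-\sum_{i=1}^n\frac{\dot Z_i^Tt}{1+t^TZ_i}.
\]
Since $|(1+t^TZ_i)^{-1}-1|\le2b|t|$ and $|\dot Z_i|\le CH(Y_i)$, we conclude from \eqref{eq:avg} that
\[
|\nabla r_n|\le n|t|\,\big|\overline{\dot Z}\big|+Cn|t|^2\bar H=\Op(1).\qedhere
\]
\end{proof}

\section{Proving Theorem \ref{thm:main}}

Write $\theta_s=\theta_0+s/\sqrt n$ for $|s|\le c$, and put
\[
G_n(s)=n^{-1/2}\sum_{i=1}^n\nabla\psi(Y_i,\theta_s),\qquad U_n=G_n(0).
\]
As $\E\nabla\psi(Y,\theta_0)=\nabla\Psi(\theta_0)=0$, the vector $U_n$ tends in distribution to $\mathrm N(0,K)$.

\medskip\noindent{\it The gradient is nearly linear.}
For fixed $s$, Lemma~\ref{lem:pop} shows that $G_n(s)-U_n$ has mean $\sqrt n\,\nabla\Psi(\theta_s)\to-Js$, and that each of its components has variance at most $C|s|^2\E H^2/n\to0$. By Chebyshev's inequality, $G_n(s)-U_n+Js\to0$ in probability. This function of $s$ is Lipschitz with constant $C\bar H+|J|=\Op(1)$. Its supremum norm over $|s|\le c$ thus exceeds that over a finite $\varepsilon$-net by at most $\varepsilon(C\bar H+|J|)$, and as $\varepsilon$ is arbitrary, the convergence is uniform. Together with \eqref{eq:split} and Lemma~\ref{lem:flat}, this gives, for every fixed $c$,
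\begin{equation}\label{eq:lin}
n^{-1/2}\nabla h_n(\theta_s)=U_n-Js+e_n(s),\qquad \sup_{|s|\le c}|e_n(s)|=\op(1).
\end{equation}

\medskip\noindent{\it The critical point lies in the ball.}
Let $\kappa>0$ be the smallest eigenvalue of $J$. Given $\delta>0$, choose $c$ so that $\Pr(|U_n|>\kappa c/2)\le\delta$ for all large $n$. Outside an event of probability at most $\delta+o(1)$, the function $h_n$ is continuously differentiable around $B_n\subset\Theta$, and we have $|U_n|\le\kappa c/2$ and $\sup|e_n|<\kappa c/2$. For $|s|=c$ it follows that
\[
n^{-1/2}s^T\nabla h_n(\theta_s)<\kappa c^2/2-\kappa c^2+\kappa c^2/2=0 .
\]
So $h_n$ increases as we move inwards from any boundary point of $B_n$, and its maximum over $B_n$ is attained in the interior. A point where it is attained is critical, and is therefore $\hat\theta$.

At $\hat s=\sqrt n(\hat\theta-\theta_0)$ the left side of \eqref{eq:lin} is zero. Outside the exceptional event, then,
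\[
|\hat s-J^{-1}U_n|\le\kappa^{-1}\sup_{|s|\le c}|e_n(s)|=\op(1).
\]
Since $\delta$ was arbitrary, $\hat s=J^{-1}U_n+\op(1)$. This is \eqref{eq:main}, and consistency and the normal limit follow from it. \qed

\section{Proving Theorem \ref{thm:plug}}

Parts (i) and (ii) of Lemma~\ref{lem:pop}, and Lemma~\ref{lem:flat}, hold with $(\theta,P)$ in place of $\theta$, by the same proofs. As in part (iii), $\nabla\Psi(\theta,P)$ is the upper block of $\Gamma[\theta,\lambda(\theta,P),P]$, so it is continuously differentiable. Denote its derivatives in $\theta$ and $P$ at $(\theta_0,P_0)$ by $-J$ and $D$. Part (iii), with $P$ fixed at $P_0$, shows that $J$ is positive definite, and the implicit function theorem gives $\theta'(P_0)=J^{-1}D$.

The argument for \eqref{eq:lin} now yields
\[
n^{-1/2}\nabla h_n(\theta_0+s/\sqrt n,\,P_0+v/\sqrt n)=U_n+Dv-Js+\op(1),
\]
uniformly over bounded sets of $(s,v)$. We may therefore insert $\hat v=\sqrt n(\hat P-P_0)=\Op(1)$, and \eqref{eq:lin} holds for $h_n(\cdot,\hat P)$ with $U_n+D\hat v$ in place of $U_n$. In locating the critical point we used nothing about $U_n$ except that it is $\Op(1)$. Hence
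\[
\sqrt n[\hat\theta(\hat P)-\theta_0]=J^{-1}U_n+\theta'(P_0)\hat v+\op(1).
\]
By Theorem~\ref{thm:main}, $\sqrt n[\hat\theta(P_0)-\theta_0]=J^{-1}U_n+\op(1)$, and subtraction finishes the proof. \qed

\end{document}
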